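\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\K}{\mathit{K}}
\newcommand{\hK}{\hat{\mathit{K}}}
\newcommand{\Kv}{\mathit{Kv}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\Pos}{\mathrm{Pos}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\ax}[1]{\texttt{#1}}

\begin{document}

\title{Announcing That and Announcing What: Completeness and Non-Finite Axiomatizability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the epistemic logic in which facts can be publicly announced and values can be publicly inspected, with no equality and no rigid names for values. We give a strongly complete multi-agent proof system for it, and for its fragment $\mathbf{PILKv}^r$, whose axiomatization was left open. One rule of the system has a freshness side condition. Our main result is that, with at least three constants, no finite set of axiom schemata with ordinary rules is sound and complete. This holds for a single agent, and it still holds after adding arbitrary first-order definable connectives. With at most two constants, a suitable extension does have such an axiomatization.
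\end{abstract}

\section{Introduction}

An agent can be told \emph{that} something is the case, and she can be told \emph{what} the value of something is. Public announcement logic \cite{Plaza} describes the first kind of event. For the second kind, van Eijck, Gattinger and Wang \cite{EGW} introduced public inspection logic (PIL), where $[c]\varphi$ says that $\varphi$ holds once the value of the constant $c$ has been revealed. Their language never mentions the values themselves, and a few axioms, closely related to those of Armstrong \cite{Armstrong}, are complete for it. They asked how far this approach can be taken.

The natural test is a language with both kinds of events.

\begin{example}\label{ex:intro}
A guard knows that a visitor is one of the three people in Table~\ref{tab:staff}. In fact it is the second. Announcing that the visitor works at night does not reveal the locker, and neither does inspecting the badge. The two events together do.
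\begin{table}
\centering
\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l}
Shift & Badge & Locker & Desk\\ \hline
day & 7 & A & north\\
night & 7 & B & north\\
night & 8 & C & south
\end{tabular}
\caption{A Staff List}\label{tab:staff}
\end{table}

The guard also knows two general facts. Among the night rows, the badge is a \emph{key}: it determines the other columns. And each day row is \emph{linked} to a night row with the same badge and desk.
\end{example}

We will see that keys and links between three columns suffice to describe a triangulated sphere. The fact that the sphere is simply connected then becomes a law of the logic, with one formula for each triangulation. No finite set of local principles accounts for all of these laws.

To be precise, call a proof system \emph{ordinary} if it has finitely many axiom schemata and finitely many rule schemata that preserve truth throughout a model, all without side conditions. It may also use necessitation for updates and replacement of equivalents. We prove the following.
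\begin{enumerate}
\item The logic of knowing that, conditionally knowing a value, and public inspection, with or without announcements, has a strongly complete system without equality. It is ordinary except for one rule, which lets a fresh proposition letter name a value (Theorem~\ref{thm:complete}).
\item With at least three constants, no sound ordinary system is complete. Adding first-order definable connectives, such as equality, distributed knowledge, independence or counting, does not help (Theorem~\ref{thm:main}).
\item With one or two constants, adding suitable first-order connectives gives a strongly complete ordinary system (Theorem~\ref{thm:two}).
\end{enumerate}

\section{Existing Work}

The operator $\Kv$ is due to Plaza \cite{Plaza}. Wang and Fan \cite{WF13,WF14} axiomatized it together with announcements by means of the conditional form $\Kv(\varphi,c)$. Adding inspection to their static language gives $\mathbf{PILKv}^r$, whose axiomatization is listed as open in \cite{Survey}. Baltag's logic LED \cite{Baltag} contains all these operators, and its proof system uses equality and rigid constants. Axiomatizations without equality for languages between PIL and LED are asked for in \cite{EGW}. Theorem~\ref{thm:complete} covers all the operators that \cite[Table~2]{EGW} lists for LED, apart from equality.

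Our naming rule is modelled on rules that introduce a fresh constant for a value \cite{Baltag,HWang}, and on Gabbay's irreflexivity rule \cite{Gabbay}. What we add is that inspection itself can say that a letter names a value. Tree-shaped canonical models for $\Kv$ also appear in \cite{HWang}.

Baltag and van Benthem \cite{LFD} axiomatize a logic of local dependence whose dependence atoms are unconditional. Its extension with equality is undecidable \cite{GP}, which by itself says nothing about finite axiomatizability. Baltag and Smets \cite{BS25,BS26} axiomatize logics of data exchange with equality and terms for hypothetical values. Their events give access to the information of agents, and our negative result does not concern those languages. Table~\ref{tab:compare} gives an overview.

\begin{table}
\centering
\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l}
Language & Constants & Ordinary system & \\ \hline
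PAL$+\Kv^r$ & any number & yes & \cite{WF13,WF14}\\
single-agent PIL & any number & yes & \cite{EGW}\\
$\mathbf{PILKv}^r$, with or without $[!\varphi]$ & $\geq 3$ & no & Theorem~\ref{thm:main}\\
any first-order extension of these & $\geq 3$ & no & Theorem~\ref{thm:main}\\
the extension $\LL^h$ & $\leq 2$ & yes & Theorem~\ref{thm:two}
\end{tabular}
\caption{Existence of Complete Ordinary Systems}\label{tab:compare}
\end{table}

Keys and links are functional and typed inclusion dependencies. Database theory has several results excluding rules of bounded arity for functional and inclusion dependencies \cite{CFP,CK}. These concern derivations in which every line is a dependency, whereas our derivations may use arbitrary nested formulas. Closer to Theorem~\ref{thm:main} is Bir\'o's theorem \cite{Biro} that first-order definable operations cannot make algebras of relations finitely axiomatizable. We follow Monk's strategy \cite{Monk} of finding defective structures whose ultraproduct has no defect. The twist that we hide in a double cover is in the spirit of \cite{CFI}.

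\section{PIL with Announcements}\label{sec:complete}

We fix non-empty countable sets $\C$ of constants and $I$ of agents, and a countably infinite set of proposition letters.

\begin{definition}[Syntax]
The language $\LL$ is given by
\[\varphi::=\top\mid p\mid\neg\varphi\mid\varphi\land\varphi\mid\K_i\varphi\mid\Kv_i(\varphi,c)\mid[c]\varphi\mid[!\varphi]\varphi .\]
Its fragment without $[!\varphi]$ is $\LL^r$, the language of $\mathbf{PILKv}^r$. We write $\hK_i$ for $\neg\K_i\neg$ and $\Kv_i(c)$ for $\Kv_i(\top,c)$.
\end{definition}

\begin{definition}[Models and Semantics]
A model $\M$ has a non-empty set of worlds, an equivalence relation $\sim_i$ for each agent, a valuation of the letters, and a value $V(s,c)$ for each world $s$ and constant $c$. We write $s=_ct$ if $V(s,c)=V(t,c)$, and $s=_Ct$ if this holds for all $c\in C$. The $\sim_i$-classes are called \emph{$i$-cells}. The non-Boolean clauses are:
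\[\begin{array}{lll}\hline
\M,s\vDash\K_i\varphi&\Leftrightarrow&\M,t\vDash\varphi\text{ for all }t\sim_is\\
\M,s\vDash\Kv_i(\varphi,c)&\Leftrightarrow&\text{all }t\sim_is\text{ with }\M,t\vDash\varphi\text{ agree on }c\\
\M,s\vDash[c]\varphi&\Leftrightarrow&\M|\{t\mid t=_cs\},s\vDash\varphi\\
\M,s\vDash[!\theta]\varphi&\Leftrightarrow&\M,s\vDash\theta\text{ implies }\M|\{t\mid\M,t\vDash\theta\},s\vDash\varphi\\ \hline
\end{array}\]
where $\M|X$ is the restriction of $\M$ to $X$.
\end{definition}

An \emph{update} $u$ is an inspection $c$, with $\pre(c)=\top$, or an announcement $!\theta$, with $\pre(!\theta)=\theta$. For a possibly empty sequence $\pi=u_1\dots u_m$, let $[\pi]=[u_1]\dots[u_m]$ and $\dia\pi=\neg[\pi]\neg$. Let $C(\pi)$ be the set of those $u_j$ that are inspections. By induction on $m$, if $\M,s\vDash\dia\pi\top$, then executing $\pi$ at $s$ restricts $\M$ to
\begin{equation}\label{eq:exec}
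\{t\mid t=_{C(\pi)}s\text{ and }\M,t\vDash\dia\pi\top\}.
\end{equation}
In particular, executing $\pi$ at any world of this set gives the same model.

Our proof system uses the abbreviation
\[N_i(p,c):=\Kv_i(p,c)\land[c]\K_ip .\]
It is true at $s$ iff, within the $i$-cell of $s$, the letter $p$ holds exactly at the worlds $t=_cs$. So it says that $p$ \emph{names} the actual value of $c$ for agent $i$.

\begin{definition}
The system $\mathbb{SN}$ has the following axiom schemata. Here $O_i(\cdot)$ stands for $\hK_i(\cdot)$ or for $\Kv_i(\cdot,d)$.
\[\begin{array}{l@{\qquad}l}
\ax{TAUT},\ \ax{S5}&\text{propositional tautologies, and the S5 axioms for }\K_i\\
\ax{MON}&\K_i(\varphi\to\psi)\land\Kv_i(\psi,c)\to\Kv_i(\varphi,c)\\
\ax{INTRO}&\Kv_i(\varphi,c)\to\K_i\Kv_i(\varphi,c)\\
\ax{BOT}&\Kv_i(\bot,c)\\
\ax{DIST}&[u](\varphi\to\psi)\to([u]\varphi\to[u]\psi)\\
\ax{ATOM}&[u]p\leftrightarrow(\pre(u)\to p)\\
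\ax{DET}&[u]\neg\varphi\leftrightarrow(\pre(u)\to\neg[u]\varphi)\\
\ax{ANN}&\theta\to([!\theta]O_i(\varphi)\leftrightarrow O_i(\theta\land[!\theta]\varphi))\\
\ax{INS}&N_i(p,c)\to([c]O_i(\varphi)\leftrightarrow O_i(p\land[c]\varphi))\\
\ax{NF}&N_i(p,c)\to[u]N_i(p,c)\\
\ax{SHARE}&N_i(p,c)\to\K_i(p\to N_i(p,c))\\
\ax{MAX}&N_i(p,c)\land\varphi\land\Kv_i(\varphi,c)\to\K_i(\varphi\to p)
\end{array}\]
Its rules are modus ponens, necessitation for $\K_i$ and $[u]$, and
\[\ax{NAME}\qquad\frac{N_i(p,c)\to\varphi}{\varphi}\qquad\text{if $p$ does not occur in $\varphi$.}\]
The system $\mathbb{SN}^r$ is the restriction to $\LL^r$. We write $\Gamma\vdash\varphi$ if $\bigwedge\Gamma_0\to\varphi$ is provable for some finite $\Gamma_0\subseteq\Gamma$.
\end{definition}

The axioms \ax{MON}, \ax{INTRO}, \ax{BOT} and \ax{ANN} come from \cite{WF13,WF14}. By \ax{INS}, inspecting a constant amounts to announcing a name of its value. By \ax{NF}, updates preserve names. The rule \ax{NAME} lets us assume that a name exists.

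\begin{lemma}\label{lem:provable}
The following are provable in each of the two systems, for $\pi=u_1\dots u_m$.
\begin{enumerate}
\item[(a)] $\neg\dia\pi\top\to[\pi]\varphi$ and $\dia\pi\varphi\leftrightarrow\dia\pi\top\land[\pi]\varphi$.
\item[(b)] $\dia\pi\top\to([\pi]p\leftrightarrow p)$ and $\dia\pi\top\to([\pi]\neg\varphi\leftrightarrow\neg[\pi]\varphi)$.
\item[(c)] $\dia\pi\top\leftrightarrow\bigwedge_j[u_1\dots u_{j-1}]\pre(u_j)$.
\item[(d)] $N_i(p,c)\to p$.
\item[(e)] $\nu\land\dia\pi\top\to([\pi]O_i(\varphi)\leftrightarrow O_i(\rho\land\dia\pi\varphi))$, where $\nu=\bigwedge_{c\in C(\pi)}N_i(p_c,c)$ and $\rho=\bigwedge_{c\in C(\pi)}p_c$ for any letters $p_c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each $[\pi]$ is a normal modality, and \ax{DET} gives $\dia u\varphi\leftrightarrow\pre(u)\land[u]\varphi$. Items (a)--(c) follow by induction on $m$, using \ax{ATOM} for (b). For (d), the truth axiom takes us from $[c]\K_ip$ to $[c]p$, and \ax{ATOM} gives $p$.

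For (e), note that $O_i$ respects provable equivalence, by \ax{S5} and \ax{MON}. This settles $m=0$. Let $\pi=u\pi'$, let $\nu',\rho'$ belong to $\pi'$, and put $\chi=\rho'\land\dia{\pi'}\varphi$. Assume $\nu\land\dia\pi\top$. Then we have $\pre(u)$, $[u]\dia{\pi'}\top$ and, by \ax{NF}, $[u]\nu'$. Necessitating the induction hypothesis gives $[\pi]O_i(\varphi)\leftrightarrow[u]O_i(\chi)$. By \ax{ANN} or \ax{INS}, the right side is equivalent to $O_i(\theta\land[!\theta]\chi)$ if $u={!\theta}$, and to $O_i(p_c\land[c]\chi)$ if $u=c$. In both cases the argument of $O_i$ is provably equivalent to $\rho\land\dia\pi\varphi$, by \ax{ATOM} and \ax{DET}. \qed
\end{proof}

\begin{theorem}[Strong Completeness]\label{thm:complete}
$\mathbb{SN}$ is sound and strongly complete for $\LL$, and so is $\mathbb{SN}^r$ for $\LL^r$.
\end{theorem}

\begin{proof}
The axioms are valid by (\ref{eq:exec}) and the meaning of $N_i$. For \ax{NAME}, suppose that $\varphi$ fails at $s$. Making $p$ true exactly on $\{t\mid t=_cs\}$ then falsifies the premise.

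The completeness proof is the same for both systems. We first build one cell from a maximally consistent set (MCS), and then glue cells together.

\begin{lemma}[Cell Lemma]\label{lem:cell}
Let $\Gamma$ be an MCS and $i$ an agent. There is a set of \emph{rows}, with equivalence relations $=_c$ and an MCS $\ell(r)$ labelling each row $r$, such that some row has label $\Gamma$ and the following holds. If $\dia\pi\top\in\ell(r)$ and $E=\{r'\mid r'=_{C(\pi)}r,\ \dia\pi\varphi\in\ell(r')\}$, then
\[\begin{array}{lll}
[\pi]\hK_i\varphi\in\ell(r)&\Leftrightarrow&E\neq\varnothing,\\{}
[\pi]\Kv_i(\varphi,d)\in\ell(r)&\Leftrightarrow&\text{all rows in $E$ are $=_d$-related.}
\end{array}\]
\end{lemma}

\begin{proof}
Add countably many new letters. Then $\Gamma$ stays consistent, since the new letters in a proof can be renamed to unused old ones. Extend $\Gamma$ to an MCS $\Gamma^+$ one formula at a time. Along the way, for each $c$ and each formula $\psi$ of the larger language, add formulas
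\[N_i(p,c)\qquad\text{and}\qquad\hK_i\psi\to\hK_i(\psi\land N_i(q,c))\]
with fresh $p$ and $q$. Adding the first preserves consistency by \ax{NAME}. Suppose the second were refuted by a conjunction $\chi$ of formulas already present. Then $\vdash\chi\to\hK_i\psi$ and $\vdash\chi\to\K_i\neg(\psi\land N_i(q,c))$. By S5 the latter gives $\vdash N_i(q,c)\to(\hK_i\chi\to\neg\psi)$. So $\vdash\hK_i\chi\to\neg\psi$ by \ax{NAME}, and $\vdash\chi\to\K_i\neg\psi$ by S5. Thus $\chi$ was already inconsistent.

The rows are the MCSs $\Delta$ of the larger language that have the same $\K_i$-formulas as $\Gamma^+$ and contain some $N_i(p,c)$ for every $c$. A row is labelled by its restriction to the old language. In particular $\Gamma^+$ is a row with label $\Gamma$. Put $\Delta=_c\Delta'$ iff they contain the same formulas of the form $N_i(p,c)$. We show three facts about any row $\Delta$.

(i) \emph{$\hK_i\psi\in\Delta$ iff some row contains $\psi$.} Right to left is S5. Conversely, enumerate the constants as $c_1,c_2,\dots$. The added implications give letters $q_1,q_2,\dots$ such that $\hK_i(\psi\land\bigwedge_{j\le k}N_i(q_j,c_j))\in\Gamma^+$ for all $k$. So $\psi$, the formulas $N_i(q_j,c_j)$ and $\{\chi\mid\K_i\chi\in\Gamma^+\}$ are jointly consistent. Any MCS containing them is a row.

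(ii) \emph{If $N_i(p,c)\in\Delta$, then a row $\Delta'$ contains $p$ iff $\Delta'=_c\Delta$.} Right to left is Lemma~\ref{lem:provable}(d). Let $p\in\Delta'$. Then $N_i(p,c)\in\Delta'$ by \ax{SHARE}, so the situation is symmetric. If $N_i(q,c)\in\Delta$, then $\K_i(p\to q)\in\Delta$ by \ax{MAX}. Hence $q\in\Delta'$, and $N_i(q,c)\in\Delta'$ by \ax{SHARE}.

(iii) \emph{$\Kv_i(\psi,d)\in\Delta$ iff all rows containing $\psi$ are $=_d$-related.} If no row contains $\psi$, use (i), \ax{BOT} and \ax{MON}. Otherwise we may assume $\psi\in\Delta$, because by \ax{INTRO} all rows have the same $\Kv_i$-formulas. Take $N_i(p,d)\in\Delta$. By \ax{MAX} and \ax{MON}, $\Kv_i(\psi,d)\in\Delta$ iff $\K_i(\psi\to p)\in\Delta$. Now apply (i) and (ii).

Finally, choose $N_i(p_c,c)\in\Delta$ for $c\in C(\pi)$. By (ii), $E$ is the set of rows containing $\rho\land\dia\pi\varphi$. The claim follows from Lemma~\ref{lem:provable}(e), (i) and (iii). \qed
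\end{proof}

\begin{definition}[Canonical Model]\label{def:glue}
Given an MCS $\Gamma$, start with one world labelled $\Gamma$ and give it arbitrary values. Repeat the following for $\omega$ rounds. For each world $w$ and each agent $i$ for whom $w$ has no cell yet, take a new copy of the rows for $\ell(w)$ and $i$, and identify a row labelled $\ell(w)$ with $w$. This copy is the $i$-cell of its members. For each $c$, the rows that are $=_c$-related to $w$ get the value $V(w,c)$, and every other $=_c$-class gets a new value. A letter is true at a world iff it is in the label. Call the result $\M_\Gamma$.
\end{definition}

\begin{lemma}[Truth Lemma]
$\M_\Gamma,w\vDash\chi$ iff $\chi\in\ell(w)$.
\end{lemma}

\begin{proof}
We use induction on the length of $\chi$. Write $\chi=[\pi]\varphi$ where $\varphi$ does not begin with an update. The conjuncts in Lemma~\ref{lem:provable}(c) are shorter than $\chi$, so the claim holds for $\dia\pi\top$ at all worlds. If $\dia\pi\top$ fails at $w$, then $\chi$ is both true and in $\ell(w)$. Otherwise the Boolean cases for $\varphi$ follow from Lemma~\ref{lem:provable}(b) and normality.

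Let $\varphi$ be $\K_i\psi$ or $\Kv_i(\psi,d)$. The claim holds everywhere for $[\pi]\psi$, and hence for $\dia\pi\psi$ and $\dia\pi\neg\psi$. Within a cell, having the same value of $c$ is the relation $=_c$ on rows. So by (\ref{eq:exec}), the conditions in Lemma~\ref{lem:cell} are the truth conditions of $[\pi]\hK_i\neg\psi$ and $[\pi]\Kv_i(\psi,d)$. With Lemma~\ref{lem:provable}(b), this gives both cases. \qed
\end{proof}

Every consistent set extends to an MCS $\Gamma$, and so is satisfied in $\M_\Gamma$. This proves the theorem. \qed
\end{proof}

\section{Three Constants}

The usual way to avoid a rule like \ax{NAME} is to add axioms, and if necessary new operators. This is how $\Kv(\varphi,c)$ entered the subject. We now show that neither works here. Throughout this section $x,y,z$ are three distinct constants in $\C$.

\begin{definition}[Rich Languages]
Regard a model as a structure on its worlds, with the relations $\sim_i$ and $E_{cd}=\{(s,t)\mid V(s,c)=V(t,d)\}$. A \emph{first-order connective} $O$ is given by a first-order formula $\xi(w)$ using these relations, identity, and unary predicates $P_1,\dots,P_k$. The formula $O(\varphi_1,\dots,\varphi_k)$ is true at $s$ iff $\xi(s)$ holds when each $P_j$ is the truth set of $\varphi_j$.

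Consider a language generated from the letters by the Booleans, all inspections, any set of first-order connectives, and possibly announcements. It is \emph{rich} if it has all $\K_i$, and either all $\Kv_i(\varphi,c)$, or all $\Kv_i(c)$ together with announcements.
\end{definition}

Both $\LL$ and $\LL^r$ are rich. They remain so if we add equalities $c=d$, distributed knowledge, the universal or difference modality, inclusion or independence atoms, or operators saying that at most $k$ values are possible.

\begin{definition}[Ordinary Systems]
A \emph{schema} is a formula that may contain metavariables. An \emph{instance} is any formula of the language obtained by renaming agents and constants (also inside connectives), substituting Boolean formulas for letters, and substituting arbitrary formulas for metavariables. Rule schemata are instantiated in the same way. An \emph{ordinary system} consists of
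\begin{itemize}
\item finitely many axiom schemata;
\item finitely many rule schemata such that, in each instance, the conclusion is true throughout any model throughout which the premises are true;
\item optionally, necessitation for updates and replacement of provable equivalents.
\end{itemize}
\end{definition}

The second item covers modus ponens and necessitation for $\K_i$. So $\mathbb{SN}$ without \ax{NAME} is contained in a sound ordinary system.

\begin{definition}[Sphere Laws]
For $n\ge2$, consider the octahedron
\[\{v\in\mathbb R^3\mid |v_1|+|v_2|+|v_3|=n\}.\]
Its integer points subdivide each face into $n^2$ equilateral triangles. Let $T_n$ be the set of all these triangles. Colour a vertex $v$ by $x$, $y$ or $z$ according as $|v_1|+2|v_2|$ is $0$, $1$ or $2$ modulo $3$. Each triangle then has one vertex of each colour. Let $e^\pm$ be the edge from $(0,0,\pm n)$ to $(1,0,\pm(n-1))$. Its ends have the colours $x$ and $y$. Let $t_0,t_1$ be the two triangles containing $e^+$.

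Fix an agent, whose index we omit, and a letter $p_t$ for each $t\in T_n$. Put
\begin{align*}
\mathrm{Key}(t)&:=\textstyle\bigwedge_{c,d\in\{x,y,z\}}\K(p_t\to[c]\Kv(p_t,d)),\\
\mathrm{Link}(s,t)&:=\K(p_s\to[c][d]\hK p_t),
\end{align*}
where in the second line $s\ne t$ share an edge whose ends have the colours $c,d$. Let
\[\Phi_n:=\Big(\bigwedge_t\mathrm{Key}(t)\ \land\bigwedge_{\{s,t\}\neq\{t_0,t_1\}}\mathrm{Link}(s,t)\Big)\to\mathrm{Link}(t_0,t_1),\]
where links are included in both directions. If the language lacks $\Kv(p_t,d)$, use $[!p_t]\Kv(d)$, which is equivalent at $p_t$-worlds.
\end{definition}

\begin{lemma}\label{lem:valid}
Each $\Phi_n$ is valid.
\end{lemma}

\begin{proof}
Suppose the antecedent holds at some world. Let $A_t$ be the set of triples of $(x,y,z)$-values at the $p_t$-worlds in its cell. By $\mathrm{Key}(t)$, two triples in $A_t$ with a common coordinate are equal. So for each edge other than $e^+$, with triangles $s,t$, the links give mutually inverse bijections between $A_s$ and $A_t$. They preserve the two coordinates named by the colours of that edge.

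Let $G$ be the dual graph of the triangulation, without the edge between $t_0$ and $t_1$. Composing bijections along a walk in $G$ gives a bijection between the sets at its ends. Let $v$ be a vertex of colour $c$ that is not on $e^+$. The cycle of triangles around $v$ preserves the $c$-coordinate, so it gives the identity. Filling in all these cycles turns $G$ into a sphere with one open disc removed, which is simply connected. Hence every closed walk gives the identity, and all walks from $t_0$ to $t_1$ give the same map $f:A_{t_0}\to A_{t_1}$.

One such walk goes around the $x$-end of $e^+$, so $f$ preserves $x$. Another goes around the $y$-end, so $f$ preserves $y$. This proves $\mathrm{Link}(t_0,t_1)$. \qed
\end{proof}

\begin{theorem}[Non-Finite Axiomatizability]\label{thm:main}
Let $|\C|\ge3$. A sound ordinary system for a rich language proves only finitely many of the valid formulas $\Phi_n$. In particular, no rich language has a sound and complete ordinary system.
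\end{theorem}

The idea is to cut the sphere open along $e^+$. This gives a structure that refutes $\Phi_n$ but is not a model. Near the cut, it can be imitated by a real model with two sheets that are exchanged when one walks around the cut. On a finite sphere the exchange has to be undone somewhere else. In an ultraproduct, that other place is infinitely far away and can be dropped.

\begin{proof}
Suppose that a sound ordinary system proves $\Phi_n$ for infinitely many $n$. Fix a non-principal ultrafilter containing the set of these $n$. The words ``almost all'' refer to this ultrafilter.

Call a model \emph{plain} if every $\sim_i$ is universal, the ranges of $x,y,z$ are pairwise disjoint, and all other constants have one common value outside these ranges. Up to renaming values, a plain model is a set with three equivalence relations $=_x,=_y,=_z$ and a valuation. Each of the relations $\sim_i$ and $E_{cd}$ is one of these three, or universal, or empty. Substituting accordingly turns the defining formula of a connective into a formula in $=_x,=_y,=_z$ and the $P_j$, which we call its \emph{reduct}.

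We make $T_n$ a first-order structure. Let $s=_ct$ if $s$ and $t$ share their vertex of colour $c$. Let $W(t)$ hold if $t$ lies in the half-space $v_2\le0$. Let $\Pos_c(t)$ hold if its $c$-vertex is \emph{positive}, meaning $v_1\ge1$. Two more unary predicates mark the \emph{north pair} $t_0,t_1$ and the \emph{south pair}, which consists of the triangles containing $e^-$. Note that
\begin{equation}\label{eq:edges}
\begin{array}{c}
\text{among the edges between a $W$-triangle and a non-$W$-triangle,}\\
\text{$e^+$ and $e^-$ are precisely those with exactly one positive end.}
\end{array}
\end{equation}
Let $B$ be the ultraproduct of the $T_n$. Distances refer to the graph ${=_x}\cup{=_y}\cup{=_z}$. Each $=_c$-class has at most six elements, so balls of a given radius have bounded size. The distance between the two pairs in $T_n$ tends to infinity. Hence the connected component $Z$ of the north pair in $B$ does not meet the south pair.

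For non-empty $C\subseteq\{x,y,z\}$, define $\approx_C$ on $T_n$ and on $B$ to be $=_C$, with one exception: the two members of the north pair are not $\approx_{\{x,y\}}$-related. For a set $U$ and $t\in U$, the \emph{local frame} $F(t,C,U)$ is the set $\{s\in U\mid s\approx_Ct\}$, with each $=_d$ interpreted as $\approx_{C\cup\{d\}}$. For non-empty $C$ we have
\[{\approx_{C\cup\{d\}}}\cap{\approx_{C\cup\{d'\}}}={\approx_{C\cup\{d,d'\}}},\]
because either one index on the left contains the other, or both sides are the identity. So inspecting $d\in\{x,y,z\}$ at $t$ turns $F(t,C,U)$ into $F(t,C\cup\{d\},U)$.

\begin{definition}[The Cover]
For $t\in B$, let $\delta_c(t)=1$ if $t\in Z$, $W(t)$ and $\Pos_c(t)$ all hold, and let $\delta_c(t)=0$ otherwise. On $\widetilde B=B\times\mathbb Z/2\times\mathbb N$ define
\[(s,\varepsilon,k)=_c(t,\varepsilon',k')\quad\text{iff}\quad s=_ct,\quad\varepsilon+\delta_c(s)=\varepsilon'+\delta_c(t),\quad k=k'.\]
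These are equivalence relations. Let $h:\widetilde B\to B$ be the projection.
\end{definition}

\begin{lemma}\label{lem:cover}
\begin{enumerate}
\item[(a)] If $C\neq\varnothing$ and $h(w)\in U\subseteq B$, then $h$ maps $\{v\in h^{-1}U\mid v=_Cw\}$ isomorphically onto $F(h(w),C,U)$.
\item[(b)] For each first-order formula $\xi(w)$ in $=_x,=_y,=_z$ and unary predicates $\bar P$, there is a first-order formula $\xi^*$ in the signature of $B$ and $\bar P$ such that, for all subsets $\bar P$ of $B$ and all $w\in\widetilde B$,
\[(\widetilde B,h^{-1}\bar P)\vDash\xi(w)\quad\Leftrightarrow\quad(B,\bar P)\vDash\xi^*(h(w)).\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $t=h(w)$. At most one point above a given $s$ is $=_C$-related to $w$. There is one iff $s=_Ct$ and $\delta_c(s)+\delta_c(t)$ is the same for all $c\in C$. Given $s=_Ct$, this sum depends on $c$ exactly if $s,t$ lie in $Z$, differ on $W$, and share an edge with colours in $C$ and exactly one positive end. By (\ref{eq:edges}), which transfers to $B$, this happens exactly if $s,t$ are the north pair and $C=\{x,y\}$. So $h$ maps the $=_C$-class of $w$ bijectively onto the $\approx_C$-class of $t$. The same fact for $C\cup\{d\}$, at each point of this class, shows that the bijection is an isomorphism. Now restrict to $U$.

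(b) A formula $\lambda(w)$ is $r$-local if its quantifiers range over the ball of radius $r$ around $w$. Gaifman's theorem \cite{Gaifman} says that $\xi(w)$ is equivalent to a Boolean combination of local formulas and of sentences ``there are $m$ points at pairwise distance greater than $2r$ that satisfy $\lambda$'', where $\lambda$ is $r$-local. The structure $(\widetilde B,h^{-1}\bar P)$ is a disjoint union of infinitely many isomorphic parts. There, such a sentence is equivalent to $\exists w\,\lambda(w)$, which we can translate as $\exists t\,\lambda^*(t)$. So it suffices to treat an $r$-local $\lambda$.

Let $t=h(w)$. We claim that the truth of $\lambda(w)$ depends only on the isomorphism type of the pointed ball of radius $2r+3$ around $t$ in $(B,\bar P)$. There are finitely many such types and each is first-order definable, so the claim gives $\lambda^*$.

Let $H$ be the ball of radius $r$ around $t$. The ball of radius $r$ around $w=(t,\varepsilon,k)$ can be computed inside $H\times\mathbb Z/2\times\{k\}$. This substructure is one of two structures that can be read off from $H$. It is \emph{twisted} if $t\in Z$, with $\delta_c$ the indicator of $W\land\Pos_c$. Otherwise it is \emph{untwisted}, with $\delta_c=0$. In both, exchanging the two sheets is an automorphism, so $\varepsilon$ is irrelevant. There are three cases.

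If $W$ is constant on $H$, then $s=_cs'$ implies $\delta_c(s)=\delta_c(s')$ on $H$, and the two structures are equal.

If $\Pos_c(s)$ has the same truth value for all $s\in H$ and all $c$, then the twisted $\delta_c(s)$ is a number $\delta(s)$ independent of $c$. The map $(s,\varepsilon)\mapsto(s,\varepsilon+\delta(s))$ is an isomorphism between the two structures, and it preserves $h^{-1}\bar P$.

In the remaining case, argue first in $T_n$. A vertex $v$ of $t$ is at most $r+1$ edges from every vertex of a triangle in $H$, and an edge changes each coordinate by at most one. Since $W$ and positivity both vary on $H$, we get $|v_1|,|v_2|\le r+1$. So $v$ is at most $2r+2$ edges from $(0,0,n)$ or $(0,0,-n)$, and $t$ is within distance $2r+3$ of the north or the south pair. This first-order fact transfers to $B$. There, $t\in Z$ iff the larger ball meets the north pair. So that ball determines which structure we have. \qed
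\end{proof}

For each reduct $\xi$, relativize its quantifiers to a new unary predicate $U$, and fix a translation $\xi^\circ$ of the result by Lemma~\ref{lem:cover}(b). For $\K_i$ we choose the obvious translation $\forall s(U(s)\to P_1(s))$.

\begin{definition}[Pseudo-Models]
An \emph{$n$-pseudo-model} is a non-empty set $U\subseteq T_n$ together with a valuation of the letters on $T_n$. Truth at $t\in U$ is defined as follows.
\begin{itemize}
\item Letters and Booleans are as usual, and announcements restrict $U$.
\item A connective with reduct $\xi$ holds at $t$ iff $T_n\vDash\xi^\circ(t)$, where the predicates are interpreted by $U$ and the truth sets of the arguments.
\item For $c\in\{x,y,z\}$, the formula $[c]\varphi$ holds at $t$ iff $\varphi$ holds at $t$ in the plain model on $F(t,\{c\},U)$ with the given valuation. For other $c$, it holds iff $\varphi$ does.
\end{itemize}
\end{definition}

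Take $U=T_n$ and make each $p_t$ true only at $t$. Then every $\mathrm{Key}(t)$ holds, and $\mathrm{Link}(s,t)$ holds iff $s\approx_{\{c,d\}}t$ for the colours $c,d$ of the common edge. So this pseudo-model refutes $\Phi_n$. It remains to show that, for almost all $n$, it satisfies everything our system proves.

\begin{lemma}[Transfer Lemma]\label{lem:transfer}
Suppose all instances of a schema $\alpha$ are true throughout all plain models. Then for almost all $n$, all instances of $\alpha$ are true throughout all $n$-pseudo-models.
\end{lemma}

\begin{proof}
Otherwise choose, for almost all $n$, an instance and a pointed $n$-pseudo-model refuting it. The effect of a renaming on truth depends only on which constants of $\alpha$ it sends to $x$, to $y$ and to $z$. There are finitely many possibilities. So we may assume that one renaming is used for almost all $n$, and that it has already been applied to $\alpha$.

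\emph{Step 1: recording the refutation.} Below, $\beta,\gamma,\theta$ are occurrences of subformulas in $\alpha$. In $[u]\gamma$, the update $u$ \emph{governs} the occurrences within $\gamma$. Let $C_\beta$ be the set of $c\in\{x,y,z\}$ whose inspection governs $\beta$.

In the $n$-th pseudo-model, let $U_\beta$ be the set of points at which the instantiated updates governing $\beta$ can be executed in order. Let $Y_\beta\subseteq U_\beta$ be the set of points at which the instance of $\beta$ is true afterwards. By induction on the number of updates, the structure reached from $t\in U_\beta$ is the pseudo-model on $U_\beta$ if $C_\beta=\varnothing$, and the plain model on $F(t,C_\beta,U_\beta)$ otherwise. Let $Q_p\subseteq T_n$ be the truth set of the Boolean formula substituted for the letter $p$. These sets satisfy the following conditions.
\begin{enumerate}
\item If $\beta=\top$, then $Y_\beta=U_\beta$. If $\beta=p$, then $Y_\beta=U_\beta\cap Q_p$. The arguments of a Boolean or first-order connective have the same set $U$ as the whole. Negation and conjunction are complement in $U_\beta$ and intersection.
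\item If $\beta=[c]\gamma$, then $U_\gamma=U_\beta$ and $Y_\beta=Y_\gamma$. If $\beta=[!\theta]\gamma$, then $U_\theta=U_\beta$, $U_\gamma=Y_\theta$ and $Y_\beta=(U_\beta\setminus Y_\theta)\cup Y_\gamma$.
\item Let $\beta=O(\gamma_1,\dots,\gamma_k)$, where $O$ has reduct $\xi$, and let $t\in U_\beta$. Interpret $U$ by $U_\beta$ and $P_j$ by $Y_{\gamma_j}$. If $C_\beta=\varnothing$, then $t\in Y_\beta$ iff $\xi^\circ(t)$. Otherwise $t\in Y_\beta$ iff $\xi(t)$ holds in $F(t,C_\beta,U_\beta)$.
\item Let $\beta,\gamma$ be occurrences of the same metavariable, and let $t\in U_\beta\cap U_\gamma$. Suppose that $C_\beta=C_\gamma=\varnothing$ and $U_\beta=U_\gamma$, or that $C_\beta,C_\gamma$ are both non-empty and $F(t,C_\beta,U_\beta)=F(t,C_\gamma,U_\gamma)$. Then $t\in Y_\beta$ iff $t\in Y_\gamma$.
\item $Y_\alpha\neq U_\alpha$.
\end{enumerate}
These are finitely many first-order conditions, and they do not depend on $n$. By \L o\'s's theorem they hold in $B$ for the ultraproducts of the sets, which we denote by the same symbols.

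\emph{Step 2: a refutation in a plain model.} On $\widetilde B$, make each letter $p$ of $\alpha$ true on $h^{-1}Q_p$. For $w\in h^{-1}U_\beta$, let $\M_\beta(w)$ be the plain model on
\[\{v\in h^{-1}U_\beta\mid v=_{C_\beta}w\}.\]
We will find a substitution $\tau$ for the metavariables such that
\begin{equation}\label{eq:goal}
\M_\beta(w),w\vDash\beta\tau\quad\Leftrightarrow\quad h(w)\in Y_\beta
\end{equation}
for all $\beta$ and all $w\in h^{-1}U_\beta$. The difficulty is that a metavariable may occur under several different updates, and one formula must serve for all its occurrences. That formula will test which submodel it is being evaluated in.

For each occurrence $\gamma$, take a new letter $a_\gamma$ that is true on $h^{-1}U_\gamma$, and put
\[\iota_\gamma:=\K a_\gamma\land\textstyle\bigwedge_{c\in C_\gamma}\Kv(c).\]
This formula holds at $w$ in a submodel iff $\M_\gamma(w)$ is defined and contains that submodel. Let $J_\beta(w)=\{\gamma\mid\M_\beta(w),w\vDash\iota_\gamma\}$. Then $\beta\in J_\beta(w)$. So $J_\beta(w)=J_\gamma(w)$ implies $\M_\beta(w)=\M_\gamma(w)$.

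Suppose $J_\beta(w)=J_\gamma(w)$, where $\beta,\gamma$ are occurrences of the same metavariable. A model $\M_\beta(w)$ is infinite iff $C_\beta=\varnothing$. So either $C_\beta=C_\gamma=\varnothing$ and $U_\beta=U_\gamma$, or $C_\beta,C_\gamma$ are both non-empty and the two local frames at $h(w)$ are equal by Lemma~\ref{lem:cover}(a). By condition~4, $h(w)\in Y_\beta$ iff $h(w)\in Y_\gamma$.

For each metavariable $X$ and each set $J$ of occurrences, take a new letter $q_{X,J}$. Make it true at $w$ iff some occurrence $\beta$ of $X$ has $h(w)\in Y_\beta$ and $J_\beta(w)=J$. Define
\[\tau(X):=\bigvee_J\Big(q_{X,J}\land\bigwedge_{\gamma\in J}\iota_\gamma\land\bigwedge_{\gamma\notin J}\neg\iota_\gamma\Big).\]
This formula belongs to every rich language. At $w$ in $\M_\beta(w)$ it has the truth value of $q_{X,J_\beta(w)}$. By the previous paragraph, (\ref{eq:goal}) holds for all occurrences of metavariables.

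Now (\ref{eq:goal}) follows by induction on $\beta$, using that $\M_\beta(v)=\M_\beta(w)$ for all $v$ in $\M_\beta(w)$. Letters and Booleans follow from condition~1. For $\beta=[u]\gamma$, condition~2 applies: executing $u\tau$ at $w$, when possible, turns $\M_\beta(w)$ into $\M_\gamma(w)$. If $u={!\theta}$, this uses the induction hypothesis for $\theta$. Connectives follow from condition~3, by Lemma~\ref{lem:cover}(b) if $C_\beta=\varnothing$ and by Lemma~\ref{lem:cover}(a) otherwise.

By (\ref{eq:goal}) and condition~5, the instance $\alpha\tau$ fails in a plain model. This is a contradiction. \qed
\end{proof}

To finish, let $\Lambda_n$ be the set of formulas that are true throughout all plain models and all $n$-pseudo-models. This combined class is closed under updates. So $\Lambda_n$ is closed under necessitation for updates and, by induction on the surrounding formula, under replacement of equivalents.

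For any other rule schema, with premises $\alpha_1,\dots,\alpha_m$ and conclusion $\beta$, all instances of $\K(\alpha_1\land\dots\land\alpha_m)\to\beta$ are true throughout plain models. Apply Lemma~\ref{lem:transfer} to these finitely many schemata and to the axiom schemata. For almost all $n$, the set $\Lambda_n$ contains all their instances. Since $\K$ is the universal modality also in pseudo-models, $\Lambda_n$ is then closed under all the rules, and so contains every theorem. But $\Phi_n\notin\Lambda_n$, and $\Phi_n$ is a theorem for almost all $n$. This contradiction proves the theorem. \qed
\end{proof}

\section{Two Constants}

The sphere laws need three colours. With only two constants, the values in a cell form a bipartite graph, and we can build that graph freely enough to do without names.

\begin{definition}
The language $\LL^h$ adds to $\LL$ the first-order connectives $\K_i^C\varphi$ and $\Kv_i^C(\varphi,d)$, for finite $C\subseteq\C$. They are interpreted like $\K_i$ and $\Kv_i$, with ${\sim_i}\cap{=_C}$ in place of $\sim_i$, and for $C=\varnothing$ we identify them with $\K_i$ and $\Kv_i$. We omit the agent and write $Cd$ for $C\cup\{d\}$.

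The system $\mathbb{SH}$ has \ax{TAUT}, \ax{DIST}, \ax{ATOM} and \ax{DET}. It has \ax{S5}, \ax{MON}, \ax{INTRO} and \ax{BOT} for each pair $\K^C,\Kv^C$. Its remaining axioms are
\[\begin{array}{l@{\qquad}l}
\ax{H1}&\K^C\varphi\to\K^{Cd}\varphi,\qquad\Kv^C(\varphi,e)\to\Kv^{Cd}(\varphi,e),\qquad\Kv^{Cd}(\varphi,d)\\
\ax{H2}&\varphi\land\Kv^C(\varphi,d)\land\K^{Cd}\psi\to\K^C(\varphi\to\psi)\\
\ax{H3}&\Kv^C(\varphi,d)\to\Kv^C(\hK^{Cd}\varphi,d)\\
\ax{H4}&\varphi\land\Kv^C(\varphi,d)\land\Kv^{Cd}(\varphi,e)\to\Kv^C(\varphi,e)\\
\ax{H5}&[c]O^C(\varphi)\leftrightarrow O^{Cc}([c]\varphi)\\
\ax{H6}&\theta\to([!\theta]O^C(\varphi)\leftrightarrow O^C(\theta\land[!\theta]\varphi))
\end{array}\]
where $O^C(\cdot)$ is $\hK^C(\cdot)$ or $\Kv^C(\cdot,d)$. The rules are modus ponens, necessitation for $\K^C$ and $[u]$, and replacement of equivalents.
\end{definition}

These hypothetical operators come from \cite{Baltag}, and \ax{H2} and \ax{H4} are conditional forms of the transfer and transitivity axioms of \cite{LFD}. For finite $\C$ the system is ordinary.

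\begin{theorem}\label{thm:two}
If $|\C|\le2$, then $\mathbb{SH}$ is sound and strongly complete for $\LL^h$.
\end{theorem}

\begin{proof}
Soundness follows directly from the semantics. The axioms for updates eliminate them, innermost first, so it suffices to treat the language without updates. Let $\C=\{x,y\}$. We build a cell for a given MCS $\Gamma$ and a given agent.

Let $R_C$ be the canonical equivalence relation of $\K^C$, restricted to the $R_\varnothing$-class of $\Gamma$. By \ax{H1}, $R_{Cd}\subseteq R_C$. By \ax{INTRO}, the members of an $R_C$-class have the same $\Kv^C$-formulas. Let $d\notin C$, and let $Y$ be an $R_{Cd}$-class inside an $R_C$-class $X$. Call $Y$ \emph{single in $X$} if some member of $Y$ contains $\varphi\land\Kv^C(\varphi,d)$ for some $\varphi$. By \ax{H2}, all members of $X$ containing such a $\varphi$ lie in $Y$. By \ax{H3}, we can choose $\varphi$ to be in all members of $Y$. We then say that $\varphi$ \emph{defines} $Y$ in $X$.

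Call the $R_{\{x\}}$-classes and the $R_{\{y\}}$-classes \emph{vertex types}, keeping the two sorts apart. A vertex type is \emph{single} if it is single in the $R_\varnothing$-class. Call the $R_{\{x,y\}}$-classes \emph{edge types}. An edge type $g$ lies inside one $R_{\{x\}}$-class $a$ and one $R_{\{y\}}$-class $b$, its \emph{ends}. The following hold, and so do their mirror images.

(i) \emph{If $b$ is single, then $g$ is single in $a$, and $g$ is the only edge type with ends $a,b$.} Let $\varphi$ define $b$. By \ax{H1}, the members of $g$ contain $\varphi\land\Kv^{\{x\}}(\varphi,y)$. So $g$ is single in $a$ and contains $a\cap b$.

(ii) \emph{If $a$ is single and $g$ is single in $a$, then $b$ is single.} Let $\varphi$ define $a$, let $\psi$ define $g$ in $a$, and put $\chi=\varphi\land\psi$. By \ax{MON}, the members of $g$ contain $\chi$, $\Kv(\chi,x)$ and $\Kv^{\{x\}}(\chi,y)$. By \ax{H4} they contain $\Kv(\chi,y)$.

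Take one vertex for each single vertex type, and $\kappa=2^{\aleph_0}$ vertices for each other type. We add edges, each carrying an edge type and joining vertices whose types are its ends. We require that no two edges are parallel, and that for each end $a$ of $g$:
\begin{equation}\label{eq:degree}
\begin{array}{c}
\text{a vertex of type $a$ has exactly one $g$-edge if $g$ is single in $a$,}\\
\text{and at least two $g$-edges otherwise.}
\end{array}
\end{equation}
If some end of $g$ is single, join all vertices of one end to all vertices of the other. By (i) and (ii), this meets both requirements.

For the remaining edge types, list all pairs $(v,g)$ such that the type of $v$ is an end of $g$, in order type at most $\kappa$. At stage $(v,g)$, bring the number of $g$-edges at $v$ up to one or two, as (\ref{eq:degree}) demands. As new neighbours, use distinct vertices that have no edge from this process yet. They exist because fewer than $\kappa$ vertices have been used. A vertex serves as a new neighbour at most once, and only before its own stages. So no degree is exceeded and no parallel edges arise.

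The rows are the pairs of an edge and an MCS in its type, labelled by that MCS. Two rows are $=_x$-related if their edges share the $x$-end, and similarly for $y$. As there are no parallel edges, the $=_{\{x,y\}}$-classes correspond to the edges. So the labels of any $=_C$-class $E$ form exactly one $R_C$-class $X$. For $d\notin C$, an $R_{Cd}$-class $Y\subseteq X$ is the label set of exactly one $=_{Cd}$-class in $E$ if it is single in $X$, and of at least two otherwise.

It follows that the members of $X$ contain $\K^C\varphi$ iff all rows of $E$ have $\varphi$ in their labels. We claim that they contain $\Kv^C(\varphi,d)$ iff all $\varphi$-rows of $E$ are $=_d$-related. If $d\in C$, use \ax{H1}. If there are no $\varphi$-rows, use \ax{BOT} and \ax{MON}. Otherwise, suppose first that the members of $X$ contain $\Kv^C(\varphi,d)$. Then those containing $\varphi$ lie in one single class $Y$, so the $\varphi$-rows lie in one $=_{Cd}$-class. Conversely, suppose that the $\varphi$-rows lie in one $=_{Cd}$-class, with label set $Y$. Then $Y$ is single, since a second class with the same labels would contain another $\varphi$-row. If $\psi$ defines $Y$, the members of $X$ contain $\K^C(\varphi\to\psi)$ and $\Kv^C(\psi,d)$. So they contain $\Kv^C(\varphi,d)$ by \ax{MON}.

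If $\C=\{x\}$, no edges are needed. The rows are the pairs of a vertex and an MCS in its type, and the last paragraph applies unchanged.

Glue the cells as in Definition~\ref{def:glue}. By induction on formulas, truth coincides with membership in the label. Hence every consistent set is satisfiable. \qed
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:two} together locate the boundary.

\begin{corollary}
Some extension of $\LL$ by first-order connectives has a sound and complete ordinary system if and only if $|\C|\le2$.
\end{corollary}

\section{Future Work}

Theorem~\ref{thm:main} allows the standard rules of dynamic epistemic logic, and any finite set of rule schemata that are sound model by model. We do not know whether it extends to all finite sets of rule schemata that merely preserve validity. Nor does our argument exclude an infinite axiomatization with a bounded number of letters and metavariables.

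For two constants, Theorem~\ref{thm:two} uses the hypothetical operators. Whether $\LL$ and $\LL^r$ themselves have ordinary systems in that case remains open.

Finally, \cite{EGW} also suggests adding equalities between constants. Our negative result covers equality when it is added to a rich language. It would be interesting to know whether it still holds when equality replaces both announcements and conditional $\Kv$.

\end{document}
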